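# A Short Proof of the Linearization Theorems for Penalized Likelihood Estimators in Sobolev Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cox and O'Sullivan showed that penalized likelihood estimators of densities, hazards and regression functions are asymptotically linear, and found their rates of convergence in a scale of Sobolev-type norms. We give a short proof under their assumptions, in which the penalty and the true function have Sobolev order above $3d/2$ and regression designs have small discrepancy. The proof allows a wider range of smoothing parameters. It rests on a rescaled Sobolev inequality, the formula for the variance of a sum, and the contraction principle.

Two of the original assertions are false as stated: the bias bound when the true function is smoother than the parameter space, and the mean square bound for regression in the strongest norms. We prove these under explicit restrictions and give counterexamples to the unrestricted versions.

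*AMS subject classifications.* Primary 62G05; secondary 62G20, 46E35.

*Key words and phrases.* Penalized likelihood, linearization, Sobolev inequality, discrepancy, rates of convergence.

## 1. Introduction

### 1.1. Motivation

A penalized likelihood estimator solves a nonlinear equation in a function space. Its error is much easier to describe once that equation is replaced by a linear one. Cox and O'Sullivan [2, Theorems 2.1 and 2.2] justified this replacement in considerable generality. The function may be multivariate and vector valued, and it may lie outside the parameter space. The sample criterion need not be convex, and the error is measured in a whole scale of norms.

Most of their long proof goes into checking the hypotheses of a fixed-point theorem. It uses a different eigenfunction system for each value of the smoothing parameter, an interpolation argument to compare these systems, and bounds for derivatives of products of eigenfunctions. We show that none of these three steps is needed.

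### 1.2. The Estimators

Let $\mathcal X\subset\mathbb R^d$, and let $\Theta$ be a Sobolev space of order $m$ of functions $\mathcal X\to\mathbb R^q$. The criterion to be minimized is $l_n(\theta)+\lambda J(\theta)$, where $J$ is a quadratic roughness penalty. Write $P_n$ for the empirical distribution of the $x$'s and $P$ for its limit. There are three models.

**(a) Density estimation.** The $X_i$ are i.i.d. with density $f$ on $\mathcal X$, and $\theta_0=\log f$. Put $S_n=S=1$ and
$$l_n(\theta)=\int_{\mathcal X}e^{\theta}S_n\,dx-\int_{\mathcal X}\theta\,dP_n .$$

**(b) Hazard estimation.** Positive i.i.d. lifetimes $X_i$ with density $f$ are censored at $1$. Here $\mathcal X=(0,1)$, and $P_n$ and $P$ are restricted to $\mathcal X$. The same $l_n$ is used, with $S_n$ and $S$ the empirical and true survival functions, and $\theta_0=\log(f/S)$.

**(c) Regression.** Responses $Y_i$ are observed at non-random points $x_i=x_{ni}\in\mathcal X$, and
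$$l_n(\theta)=n^{-1}\sum_i\rho(Y_i\mid x_i,\theta(x_i)).$$

### 1.3. Main Results and Method

Put $a=d/2m$. Under the assumptions of Section 2.1, the estimator is asymptotically linear as $\lambda\to0$, provided that

- $n\lambda^{2a}\to\infty$ in models (a) and (b);
- $n\lambda^{4a}\to\infty$ and a discrepancy condition holds in model (c).

This is true in each of the norms $\|\cdot\|_b$, $0\le b<2-a$, of [2].

The idea is to invert just one operator, the limiting penalized Hessian $G$ at the true parameter, and to rescale the norms so that $G$ becomes an isometry. Sobolev's inequality then shows that $G^{-1}$ has norm $O(\lambda^{-a/2})$ on finite measures. A score is an average of independent measures, so its size follows at once. The same inequality, applied on cubes of volume $\lambda^a$, shows that the sample Hessian is close to $G$.

### 1.4. Comments on Earlier Work

The linearized estimators and the fixed-point strategy are those of [2]. So is the second moment bound for the random part of the Hessian, which is there traced to Huber. Related journal articles are [3, 4]. All our comparisons refer to the report [2].

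Later arguments address different statements. Gu and Qiu [8] give an elementary proof of rates for a log density that belongs to the parameter space. Huang and Su [9] obtain rates for penalized splines from concavity. Marteau-Ferey et al. [11] and Spokoiny [14] treat convex problems through self-concordance conditions. Fischer and Steinwart [7] treat least squares in a scale of norms.

The closest works are by Shang and Cheng [13] and Kalogridis [10]. Both use the norm called $|\cdot|_1$ below and its bound on the supremum norm. Shang and Cheng obtain a linear expansion for $d=1$ and i.i.d. data. They assume a convex loss, exponential moments, bounded eigenfunctions and a preliminary rate, and they use an empirical process inequality. Kalogridis obtains $L_2$ rates for convex, possibly nonsmooth, losses under random design, using symmetrization and contraction inequalities. Our proof uses no convexity of the sample criterion, no preliminary rate and no empirical process theory.

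Bandwidth-scaled Sobolev norms also appear in Eggermont and LaRiccia [6]. Summing local Sobolev inequalities is a device of spline theory that goes back to Duchon [5]. The integration by parts in Appendix A2 is the Koksma–Hlawka argument, used for splines by Cox [1]. Our contribution is to combine these tools into a short proof of the general theorems.

## 2. Results for Smoothing in Sobolev Spaces

### 2.1. Assumptions

These are the parts of Assumptions A–D of [2] that we need.

**Assumption A.** *$\mathcal X$ is a bounded domain with $C^\infty$ boundary. In regression the $Y_i$ are independent, with laws $P_{Y|X}(\cdot\mid x_i)$.*

**Assumption B.** *$P$ has a density $f$ that is bounded away from $0$ and $\infty$ on $\mathcal X$. In the hazard model $S(1)>0$.*

The discrepancy of a design is $k_n=\sup|F_n-F|$, where $F_n$ and $F$ are the distribution functions of $P_n$ and $P$. The supremum is over $\mathbb R^d$. (It is written over $\mathcal X$ in [2], but (A2.7) there uses it on $\mathbb R^d$.)

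**Assumption C.** *$\Theta=W_2^m(\mathcal X;\mathbb R^q)$ for a real $m>3d/2$. The penalty is $J(\theta)=\langle\theta,W\theta\rangle$, with $W$ bounded, self-adjoint and nonnegative, and $J(\theta)+\|\theta\|_{L_2}^2$ is equivalent to $\|\theta\|^2_{W_2^m}$. Also $\theta_0\in W_2^s$ for some $s>3d/2$.*

Put $p=s/m$. Thus $a<1/3$ and $p>3a$.

For regression, let a dot denote differentiation in $t\in\mathbb R^q$. Put $\psi(y\mid x,t)=\dot\rho(y\mid x,t)$ and $\bar\psi(x,t)=E\psi(Y\mid x,t)$. The true parameter satisfies $\bar\psi(x,\theta_0(x))=0$.

**Assumption D** (regression only). *For each $R$, the following hold uniformly in $x\in\mathcal X$ and $|t|\le R$.*

*(i) The eigenvalues of $\operatorname{Cov}\psi$ are bounded away from $0$ and $\infty$, and the entries of $\dot\psi$ have bounded variance.*

*(ii) $E\dot\psi=\dot{\bar\psi}$, and the eigenvalues of this matrix are bounded away from $0$ and $\infty$.*

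*(iii) Almost surely $\ddot\psi$ exists for all $t$, and $E\sup_{|t|\le R}|\ddot\psi|$ is bounded.*

*(iv) $\bar\psi$ is of class $C^d$ on $\bar{\mathcal X}\times\mathbb R^q$.*

### 2.2. Derivatives

We regard the score $Z_n=Dl_n$ and its limit $Z$ as vector-valued measures on $\mathcal X$. In models (a) and (b),
$$Z_n(\theta)=e^\theta S_n\,dx-P_n,\qquad Z(\theta)=e^\theta S\,dx-P .$$
In model (c),
$$Z_n(\theta)=n^{-1}\sum_i\psi(Y_i\mid x_i,\theta(x_i))\,\delta_{x_i},\qquad Z(\theta)=\bar\psi(x,\theta(x))f(x)\,dx .$$
In each case $Z(\theta_0)=0$.

Let $U_n=DZ_n$ and $U=DZ$, viewed as bilinear forms or as maps into the dual of $\Theta$. Then
$$U(\theta)(u,v)=\int v'H(x,\theta(x))\,u\,dx,\qquad H(x,t)=e^tS(x)\ \text{ or }\ \dot{\bar\psi}(x,t)f(x).$$
For $t$ in bounded sets, the symmetric matrix $H$ is bounded, positive definite and Lipschitz in $t$, all uniformly in $x$. The penalized versions are
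$$Z_{n\lambda}=Z_n+2\lambda W,\qquad Z_\lambda=Z+2\lambda W,\qquad G_\lambda(\theta)=U(\theta)+2\lambda W .$$
We abbreviate $U_0=U(\theta_0)$ and $G=G_\lambda(\theta_0)$.

### 2.3. Asymptotic Notation

Always $0<\lambda\le1$. We write $A\lesssim B$ if $A\le KB$ with $K$ independent of $n$ and $\lambda$. We write $A\approx B$ if $A\lesssim B\lesssim A$, and $A\ll B$ if $A\le o(1)B$. Along a sequence $\lambda_n$, these relations are asserted for large $n$. The supremum norm on $\mathcal X$ is $\|\cdot\|_\infty$.

### 2.4. Linearized Estimates and Statement of the Theorems

Since $\Theta$ is compactly imbedded in $L_2$, there is a basis $\{\phi_\nu\}\subset\Theta$ of $L_2$ with
$$U_0(\phi_\mu,\phi_\nu)=\delta_{\mu\nu},\qquad\langle\phi_\mu,W\phi_\nu\rangle=\gamma_\nu\delta_{\mu\nu}.$$
For $u=\sum u_\nu\phi_\nu$, the norms of [2] are
$$\|u\|_c^2=\sum_\nu(1+\gamma_\nu^c)u_\nu^2 .$$
The corresponding spaces are denoted $\Theta_c$. For $0\le c\le1$, $\Theta_c$ is the Sobolev space $W_2^{mc}$.

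The proofs use the rescaled norms
$$|u|_c^2=\sum_\nu(1+2\lambda\gamma_\nu)^cu_\nu^2\approx\|u\|_0^2+\lambda^c\|u\|_c^2,\qquad 0\le c\le2. \tag{2.1}$$
These increase with $c$, and $\|u\|_b^2\lesssim\lambda^{-b}|u|_b^2$. For a functional $\mu$ we have $G^{-1}\mu=\sum(1+2\lambda\gamma_\nu)^{-1}\mu(\phi_\nu)\phi_\nu$. Hence
$$|G^{-1}\mu|_b=\sup\{\mu(v):|v|_{2-b}\le1\}. \tag{2.2}$$

Let $\theta_\lambda$ be the root of $Z_\lambda$ given by Theorem 2.1 below, and put $\xi=Z_{n\lambda}(\theta_\lambda)=Z_n(\theta_\lambda)-Z(\theta_\lambda)$. The linearized estimates of [2] are
$$\bar\theta_\lambda=G^{-1}U_0\theta_0=\sum_\nu\frac{\theta_{0\nu}\,\phi_\nu}{1+2\lambda\gamma_\nu},\qquad \bar\theta_{n\lambda}=\theta_\lambda-G_\lambda(\theta_\lambda)^{-1}\xi .$$
We shall compare both $\bar\theta_{n\lambda}-\theta_\lambda$ and the actual random error with
$$w=-G^{-1}\xi .$$

Assumptions A–D are in force from now on. The first theorem applies to all three models.

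**Theorem 2.1.** *There is a $\lambda_0>0$ such that, for $\lambda\le\lambda_0$, $Z_\lambda$ has exactly one root $\theta_\lambda$ in $\Theta$. For $0\le b\le2$, as $\lambda\to0$,*
$$\|\theta_\lambda-\bar\theta_\lambda\|_b^2\ll\lambda^{-b}\|\bar\theta_\lambda-\theta_0\|_0^2. \tag{2.3}$$
*Suppose that $p\le2$ and $\theta_0\in\Theta_p$, which is automatic when $s\le m$. Then for $0\le b\le p$, uniformly in $\lambda\le\lambda_0$,*
$$\|\theta_\lambda-\theta_0\|_b^2\lesssim\lambda^{p-b}. \tag{2.4}$$

**Proof.** Apply (2.1) to parts (i) and (ii) of Theorem 4.1. *Q.E.D.*

For the density and hazard estimators we have the following.

**Theorem 2.2.** *Let $0\le b<2-a$. Uniformly in $\lambda\le\lambda_0$,*
$$E\|\bar\theta_{n\lambda}-\theta_\lambda\|_b^2\lesssim n^{-1}\lambda^{-(b+a)}. \tag{2.5}$$
*Moreover,*
$$\sup_{\lambda\le\lambda_0}\lambda^{b+3a}\|\bar\theta_{n\lambda}-\theta_\lambda\|_b^2=O_p(n^{-1}). \tag{2.6}$$
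*Let $\lambda=\lambda_n\to0$ with $n\lambda^{2a}\to\infty$, and choose $r_n$ with $n^{-1/2}\lambda^{-a}\ll r_n\ll1$. With probability tending to one, $Z_{n\lambda}$ has exactly one root $\hat\theta_{n\lambda}\in\Theta$ satisfying $\|\hat\theta_{n\lambda}-\theta_\lambda\|_\infty\le r_n$, and*
$$\|\hat\theta_{n\lambda}-\bar\theta_{n\lambda}\|_b^2=o_p(n^{-1}\lambda^{-(b+a)}). \tag{2.7}$$

For regression the result is as follows.

**Theorem 2.3.** *Let $0\le b<2-a$, and let $\lambda=\lambda_n\to0$ with*
$$n\lambda^{4a}\to\infty,\qquad nk_n^2\ll\lambda^a. \tag{2.8}$$
*Choose $r_n$ with $n^{-1/2}\lambda^{-a}\ll r_n\ll\lambda^a$. With probability tending to one, $Z_{n\lambda}$ has exactly one root $\hat\theta_{n\lambda}\in\Theta$ satisfying $\|\hat\theta_{n\lambda}-\theta_\lambda\|_\infty\le r_n$, and (2.7) holds. Also*
$$E\|\bar\theta_{n\lambda}-E\bar\theta_{n\lambda}\|_b^2\approx n^{-1}\lambda^{-(b+a)}. \tag{2.9}$$
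*If $b\le2-2a$ or $J(\theta_0)=0$, then*
$$E\|\bar\theta_{n\lambda}-\theta_\lambda\|_b^2\approx n^{-1}\lambda^{-(b+a)}. \tag{2.10}$$

**Proof of Theorems 2.2 and 2.3.** By Theorem 4.1(iv), $\bar\theta_{n\lambda}-\theta_\lambda=T_\lambda w$ for a non-random linear operator $T_\lambda$ with
$$|T_\lambda v-v|_b\lesssim\epsilon_\lambda\|v\|_0,\qquad\epsilon_\lambda\to0 .$$
We use this with (2.1) and the bounds on $w$ in Theorem A2.1.

Taking $v=w$, parts (i)–(iii) of that theorem give (2.5) and (2.6).

Taking $v=w-Ew$, parts (i) and (iv) give (2.9). Part (iv) applies because (2.8) implies $k_n\ll\lambda^a$.

Taking $v=Ew$, part (ii) and (2.8) give $\|E\bar\theta_{n\lambda}-\theta_\lambda\|_b^2\ll n^{-1}\lambda^{-(b+a)}$ in the two stated cases. This proves (2.10).

Finally, Theorem 4.2 supplies the root. Both $\hat\theta_{n\lambda}-\theta_\lambda$ and $T_\lambda w$ lie within $o_p(n^{-1/2}\lambda^{-a/2})$ of $w$ in the norm $|\cdot|_b$, which gives (2.7). *Q.E.D.*

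Suppose that (2.4) applies, with $b<2-a$ in models (a) and (b) and $b\le2-2a$ in model (c). Balancing the two errors leads to $\lambda\approx n^{-1/(p+a)}$ and
$$\|\hat\theta_{n\lambda}-\theta_0\|_b^2=O_p\big(n^{-(p-b)/(p+a)}\big).$$
This $\lambda$ is admissible because $p>3a$, provided that in regression $k_n\lesssim n^{-5/8}$, say. The extra requirement $s>5d/2$ in [2, (2.16)] is therefore not needed.

### 2.5. Comparison with the Original Statements

The range of $b$ in [2] is $0\le b<\min\{2-a,\ p,\ (p-a)/2\}$, which lies within ours.

Theorem 2.1 of [2] requires at least $\lambda\gg n^{-a-1/(6a)}$. This implies $n\lambda^{2a}\to\infty$, since $a<1/3$. Its bound (2.8) is our (2.6).

Theorem 2.2 of [2] requires $n\lambda^{6a}\to\infty$ and $nk_n^2\ll\lambda^{2a}$, which imply our (2.8). Both sets of conditions concern designed experiments and exclude i.i.d. covariates. We read the exponent in its (2.14) as $p-b$, as in its proof.

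We have added two restrictions, and neither can simply be dropped.

(a) For $s>m$, the bias bound (2.4) is asserted in [2] with no further condition on $\theta_0$. By (2.3), the bound holds for $\theta_\lambda$ on the range of $b$ in [2] if and only if it holds for the explicit series $\bar\theta_\lambda$. That series satisfies $\|\bar\theta_\lambda-\theta_0\|_0\gtrsim\lambda$ unless $J(\theta_0)=0$. So for $p>2$ the bound is false, except in the trivial case $\theta_\lambda=\theta_0$. Example 1 of Appendix A3 shows that it can also fail for $1<p\le2$.

(b) The upper bound in (2.10) can fail for $2-2a<b<2-a$, as Example 2 shows. Such $b$ are admitted in [2] only when $p>3$.

## 3. Linearization of Roots

We use the contraction principle in the following form.

**Lemma 3.1.** *Let $\mathcal B$ be a Banach space and $w\in\mathcal B$. Let $D\subset\mathcal B$ contain the ball $B=\{u:\|u\|\le2\|w\|\}$. Suppose $R:D\to\mathcal B$ satisfies $R(0)=0$ and $\|R(u)-R(v)\|\le\frac12\|u-v\|$. Then the equation*
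$$u=w-R(u)$$
*has exactly one solution in $D$, and it lies in $B$. If a second norm satisfies $\|R(v)\|'\le\eta\|v\|$ on $B$, then $\|u-w\|'\le2\eta\|w\|$.*

**Proof.** The map $u\mapsto w-R(u)$ is a contraction of $B$ into itself, so it has a fixed point there. Two solutions in $D$ satisfy $\|u-v\|\le\frac12\|u-v\|$, so they coincide. The last claim follows from $u-w=-R(u)$. *Q.E.D.*

**Remark.** The abstract Theorems 4.1 and 4.2 of [2] are instances of this lemma. Let $(\mathcal Z,\theta)$ be $(Z_\lambda,\theta_0)$ or $(Z_{n\lambda},\theta_\lambda)$, and take
$$w=-G_\lambda(\theta)^{-1}\mathcal Z(\theta),\qquad R(u)=G_\lambda(\theta)^{-1}[\mathcal Z(\theta+u)-\mathcal Z(\theta)]-u .$$
The constants $K_1^*+K_2^*$ and $K_1+K_2$ of [2] bound $DR$ in the two norms, with $K_1^*=K_1=0$ in the first case. Those theorems assume that $K_1^*+K_2^*$ is small. The real work is to prove such smallness, and we turn to it now.

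## 4. Application to the Three Models

Lemma A1.1 provides the three inequalities that drive the argument. For $c>a$ and $b<2-a$,
$$\|v\|_\infty\lesssim\lambda^{-a/2}|v|_c,\qquad|G^{-1}\mu|_b\lesssim\lambda^{-a/2}\|\mu\|_{TV},\qquad|G^{-1}(g\,dx)|_2\lesssim\|g\|_0 . \tag{4.1}$$
Here $\|\mu\|_{TV}$ is the total variation of the measure $\mu$. The only probabilistic tool is the identity
$$E\Big\|n^{-1}\sum_i\zeta_i\Big\|^2=n^{-2}\sum_iE\|\zeta_i\|^2 \tag{4.2}$$
for independent centered elements $\zeta_i$ of a Hilbert space.

### Continuous Linearization

Put $p_1=\min(p,1)$ and $\epsilon_\lambda=\lambda^{(p_1-a)/2}$. Then $\theta_0\in\Theta_{p_1}$, $p_1>3a$ and $\epsilon_\lambda\to0$.

**Theorem 4.1.** *For $\lambda\le\lambda_0$, $Z_\lambda$ has a unique root $\theta_\lambda\in\Theta$, and:*

*(i) $|\theta_\lambda-\bar\theta_\lambda|_2\lesssim\epsilon_\lambda\|\bar\theta_\lambda-\theta_0\|_0$.*

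*(ii) $|\theta_\lambda-\theta_0|_c\lesssim\lambda^{c/2}$ whenever $0\le c\le2$ and $\theta_0\in\Theta_c$.*

*(iii) $\|\theta_\lambda-\theta_0\|_\infty\lesssim\epsilon_\lambda$, and $\theta_\lambda$ is bounded in $C^d(\bar{\mathcal X})$.*

*(iv) $T_\lambda=G_\lambda(\theta_\lambda)^{-1}G$ satisfies $|T_\lambda v-v|_2\lesssim\epsilon_\lambda\|v\|_0$.*

**Proof.** The coefficients of $\beta=\bar\theta_\lambda-\theta_0$ are $-2\lambda\gamma_\nu\theta_{0\nu}/(1+2\lambda\gamma_\nu)$. Since $x^2(1+x)^{c-2}\le x^c$ for $x\ge0$ and $0\le c\le2$,
$$|\beta|_c\lesssim\lambda^{c/2}\|\theta_0\|_c . \tag{4.3}$$
By (4.1), therefore, $\|u\|_\infty\lesssim\epsilon_\lambda$ on the ball $|u|_{p_1}\le2|\beta|_{p_1}$. On this ball define
$$R(u)=G^{-1}[Z(\theta_0+u)-U_0u].$$
Because $H$ is Lipschitz in $t$, the measure $Z(\theta_0+u)-Z(\theta_0+v)-U_0(u-v)$ has a density that is $\lesssim\epsilon_\lambda|u(x)-v(x)|$. Thus (4.1) gives
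$$|R(u)-R(v)|_2\lesssim\epsilon_\lambda\|u-v\|_0 . \tag{4.4}$$
For small $\lambda$, Lemma 3.1 in the norm $|\cdot|_{p_1}$ yields a solution of $u=\beta-R(u)$.

Set $\theta_\lambda=\theta_0+u=\bar\theta_\lambda-R(u)$, which lies in $\Theta_2\subset\Theta$. Applying $G$ gives $G\theta_\lambda=U_0\theta_\lambda-Z(\theta_\lambda)$, that is, $Z_\lambda(\theta_\lambda)=0$. The root is unique because $H$ is positive definite, which makes $Z_\lambda$ strictly monotone.

By (4.4), $|u-\beta|_2\lesssim\epsilon_\lambda(\|\beta\|_0+|u-\beta|_2)$, and (i) follows. Part (ii) follows from (i) and (4.3).

The first claim of (iii) holds throughout the ball. For the second, (ii) with $c=p_1$ shows that $\theta_\lambda$ is bounded in $\Theta_{p_1}=W_2^{\min(s,m)}\subset C^d(\bar{\mathcal X})$.

Finally, let $K_\lambda=G^{-1}[U(\theta_\lambda)-U_0]$. By (iii) and (4.1), $|K_\lambda v|_2\lesssim\epsilon_\lambda\|v\|_0$. Since $T_\lambda=(I+K_\lambda)^{-1}$, the Neumann series gives (iv) for small $\lambda$. *Q.E.D.*

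### Discrete Linearization

**Theorem 4.2.** *Let $b$, $\lambda_n$ and $r_n$ be as in Theorem 2.2 or 2.3, and let $D=\{u\in\Theta:\|u\|_\infty\le r_n\}$. With probability tending to one, $Z_{n\lambda}(\theta_\lambda+u)=0$ has exactly one solution $u\in D$, and*
$$|u-w|_b=o_p(n^{-1/2}\lambda^{-a/2}).$$

**Proof.** Let $c=\min(1,2-b)$, so that $c>a$. We first show that
$$\eta_n=\sup\big\{|[U_n(\theta_\lambda+u)-U_0](v_1,v_2)|:\ u\in D,\ |v_1|_c\le1,\ |v_2|_c\le1\big\}=o_p(1). \tag{4.5}$$

In models (a) and (b), the form in (4.5) is integration of $v_1v_2$ against $e^{\theta_\lambda+u}S_n-e^{\theta_0}S$. Hence
$$\eta_n\lesssim r_n+\epsilon_\lambda+\|S_n-S\|_0\,\lambda^{-a/2}=o_p(1).$$
Here we used (4.1) and $E\|S_n-S\|_0^2\lesssim n^{-1}$.

In model (c), split the form into three parts.

*The part $U_n(\theta_\lambda+u)-U_n(\theta_\lambda)$.* Let $M_i=\sup_t|\ddot\psi(Y_i\mid x_i,t)|$, where $t$ ranges over a fixed ball containing all values of $\theta_\lambda+u$. By D(iii) and (4.1), this part is
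$$\lesssim r_n\Big(n^{-1}\sum_iM_i\Big)\|v_1\|_\infty\|v_2\|_\infty=O_p(r_n\lambda^{-a})=o_p(1).$$

*The part $U_n(\theta_\lambda)-EU_n(\theta_\lambda)$.* This is an average of independent centered forms $v_1(x_i)'A_iv_2(x_i)$, with $E|A_i|^2\lesssim1$ by D(i). Point evaluations have norm $\lesssim\lambda^{-a/2}$ on $(\Theta_c,|\cdot|_c)$. So the $i$th form has Hilbert–Schmidt norm $\lesssim|A_i|\lambda^{-a}$. By (4.2), this part is $O_p(n^{-1/2}\lambda^{-a})=o_p(1)$.

*The part $EU_n(\theta_\lambda)-U_0$.* This is $o(1)$ by Lemma A1.2, applied with $g_n=\dot{\bar\psi}(\cdot,\theta_\lambda)$ and $g=\dot{\bar\psi}(\cdot,\theta_0)$.

This proves (4.5). Now put
$$R(u)=G^{-1}[Z_n(\theta_\lambda+u)-Z_n(\theta_\lambda)-U_0u].$$
The equation $Z_{n\lambda}(\theta_\lambda+u)=0$ is equivalent to $u=w-R(u)$. Integrating $U_n$ along a segment in the convex set $D$ and using (2.2), we get
$$|R(u)-R(v)|_{2-c}\le\eta_n|u-v|_c\le\eta_n|u-v|_1,\qquad u,v\in D .$$

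By Theorem A2.1(i) and (ii), with (2.8) in the regression case, $|w|_1=O_p(n^{-1/2}\lambda^{-a/2})$. On the ball $|u|_1\le2|w|_1$ we therefore have $\|u\|_\infty=O_p(n^{-1/2}\lambda^{-a})=o_p(r_n)$. So with probability tending to one, this ball lies in $D$ and $\eta_n\le\frac12$.

Since $2-c=\max(1,b)$, Lemma 3.1 applies with the norms $|\cdot|_1$ and $|\cdot|_{2-c}$. It gives the unique solution and the bound $|u-w|_b\le2\eta_n|w|_1$. *Q.E.D.*

## A1. The Rescaled Norms

We use three standard facts about Sobolev spaces [15, Chapter VI; 16, Chapter 4].

- For $0\le c\le1$, the interpolation space of index $c$ between $L_2(\mathcal X)$ and $W_2^m(\mathcal X)$ is $W_2^{mc}(\mathcal X)$. This is the identification $\Theta_c=W_2^{mc}$.
- A single linear extension operator is bounded from $W_2^\sigma(\mathcal X)$ to $W_2^\sigma(\mathbb R^d)$ for all $0\le\sigma\le m$. We extend all functions by it, and may assume that the extensions vanish outside a fixed cube.
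- On a cube, $W_2^\sigma$ imbeds in the Hölder space $C^\alpha$ if $0<\alpha<\min(1,\sigma-d/2)$. On $\mathcal X$, it imbeds in $C^d(\bar{\mathcal X})$ if $\sigma>3d/2$.

Tile $\mathbb R^d$ by half-open cubes $Q$ of side $h=\lambda^{1/2m}$, and so of volume $\lambda^a$. Put
$$[v]_Q=\sup_Q|v|+\sup_{x\ne y\in Q}\frac{|v(x)-v(y)|}{(|x-y|/h)^\alpha}.$$

**Lemma A1.1.** *For each $c>a$ there is an $\alpha>0$ such that*
$$\lambda^a\sum_Q[v]_Q^2\lesssim|v|_c^2 . \tag{A1.1}$$
*Consequently (4.1) holds.*

**Proof.** We may assume $c\le1$. Let $\sigma=mc>d/2$. Apply the Hölder imbedding to $v(h\,\cdot)$ on each unit cube. The squared Sobolev–Slobodeckij norms over disjoint cubes add up to at most the squared norm over $\mathbb R^d$. Hence
$$h^d\sum_Q[v]_Q^2\lesssim h^d\|v(h\,\cdot)\|^2_{W_2^\sigma(\mathbb R^d)}\lesssim\|v\|^2_{L_2(\mathbb R^d)}+h^{2\sigma}\|v\|^2_{W_2^\sigma(\mathbb R^d)}\lesssim\|v\|_0^2+\lambda^c\|v\|_c^2 .$$
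By (2.1), this is (A1.1). Keeping one term of the sum gives the first inequality of (4.1). The second follows from the first and (2.2), with $c=2-b$. The third is (2.2) with $b=2$. *Q.E.D.*

**Lemma A1.2.** *Let $c>a$, $\lambda\to0$ and $k_n\ll\lambda^a$. Let matrix functions $g_n$ converge uniformly on $\mathcal X$ to a function $g$ that is continuous on $\bar{\mathcal X}$. Then, uniformly in $u$ and $v$,*
$$\Big|\int v'g_nu\,dP_n-\int v'gu\,dP\Big|\ll|u|_c|v|_c .$$

**Proof.** The mass of a half-open cube is a signed sum of $2^d$ values of the distribution function. So $P_n$ and $P$ differ by at most $2^dk_n$ on any such cube. In particular $(P_n+P)(Q)\lesssim\lambda^a$.

Divide each $Q$ into $L^d$ equal subcubes. On each subcube that meets $\mathcal X$, replace both integrands by the value of $v'gu$ at one of its points in $\mathcal X$. This changes the integrands by $\lesssim(L^{-\alpha}+o(1))[u]_Q[v]_Q$. The contribution of $Q$ is therefore
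$$\lesssim\big(L^{-\alpha}+o(1)+L^dk_n\lambda^{-a}\big)\,\lambda^a[u]_Q[v]_Q .$$
Sum over $Q$, using the Cauchy–Schwarz inequality and (A1.1). Then let $n\to\infty$, and afterwards $L\to\infty$. *Q.E.D.*

The classical eigenvalue count below is needed only for the lower bounds in Theorem 2.3.

**Lemma A1.3.** *As $\lambda\to0$, $\#\{\nu:\gamma_\nu\le1/\lambda\}\approx\lambda^{-a}$.*

**Proof.** Applying (4.1) with $b=1$ to point masses gives
$$\sum_\nu(1+2\lambda\gamma_\nu)^{-1}|\phi_\nu(x)|^2\lesssim\lambda^{-a}.$$
Integrating over $x$ gives the upper bound.

For the lower bound, put a rescaled copy of a fixed smooth bump in each of the $\gtrsim\lambda^{-a}$ cubes $Q\subset\mathcal X$. On the span of these bumps, $\|v\|_{W_2^k}\lesssim h^{-k}\|v\|_0$ for each integer $k$. Interpolation gives $J(v)\lesssim\lambda^{-1}\|v\|_0^2$ there. By the min–max principle, $\gtrsim\lambda^{-a}$ eigenvalues are at most $K/\lambda$ for a constant $K$. Now rescale $\lambda$. *Q.E.D.*

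## A2. The Size of the Linear Term

**Theorem A2.1.** *Let $0\le b<2-a$ and $\lambda\le\lambda_0$.*

*(i) In all three models, $E|w-Ew|_b^2\lesssim n^{-1}\lambda^{-a}$.*

*(ii) $Ew=0$ in models (a) and (b), and also when $J(\theta_0)=0$. In model (c), $|Ew|_{2-2a}\lesssim k_n\lambda^{-a}$.*

*(iii) In models (a) and (b), $\sup_{\lambda\le\lambda_0}\lambda^{3a}|w|_b^2=O_p(n^{-1})$.*

*(iv) In model (c), if $\lambda\to0$ and $k_n\ll\lambda^a$, then $E\|w-Ew\|_b^2\gtrsim n^{-1}\lambda^{-(b+a)}$.*

**Proof.** (i) We have $\xi-E\xi=n^{-1}\sum(\mu_i-E\mu_i)$. In the three models, the independent measures $\mu_i$ are respectively
$$-\delta_{X_i},\qquad e^{\theta_\lambda(x)}1_{\{X_i>x\}}\,dx-1_{\{X_i<1\}}\delta_{X_i},\qquad\psi(Y_i\mid x_i,\theta_\lambda(x_i))\,\delta_{x_i}.$$
In each case $E\|\mu_i-E\mu_i\|_{TV}^2\lesssim1$. Apply (4.1) and (4.2).

(ii) In models (a) and (b), $E\xi=0$. In model (c), $E\xi=\bar\psi(\cdot,\theta_\lambda)(P_n-P)$. This vanishes if $J(\theta_0)=0$, since then $\theta_\lambda=\theta_0$.

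For the general bound, let $g$ be smooth with compact support, and write $\partial=\partial_1\cdots\partial_d$. Then $g(x)=(-1)^d\int_{y\ge x}\partial g(y)\,dy$, so
$$\Big|\int g\,d(P_n-P)\Big|=\Big|\int(F_n-F)\,\partial g\,dy\Big|\le k_n\|\partial g\|_{L_1}.$$
By extension and approximation, the left side is $\lesssim k_n\|g\|_{W_2^d}$ for every $g\in W_2^d(\mathcal X)$.

Take $g=v'\bar\psi(\cdot,\theta_\lambda)$. The second factor is bounded in $C^d$, by D(iv) and Theorem 4.1(iii). Since $W_2^d=\Theta_{2a}$,
$$|E\xi(v)|\lesssim k_n\|v\|_{2a}\lesssim k_n\lambda^{-a}|v|_{2a}.$$
Now use (2.2).

(iii) Here $\xi=e^{\theta_\lambda}(S_n-S)\,dx-(P_n-P)$. Let $c=\min(3a,2-b)>a$. Since $1+2\lambda\gamma_\nu\ge\lambda(1+2\gamma_\nu)$, (4.1) gives
$$|w|_b^2\le|w|_{2-c}^2\lesssim\lambda^{-3a}\Big[\|S_n-S\|_0^2+\sum_\nu(1+2\gamma_\nu)^{-c}\Big(\int\phi_\nu\,d(P_n-P)\Big)^2\Big].$$
The bracket does not depend on $\lambda$. Its mean is $O(n^{-1})$, by (4.2) and by (4.1) with $\lambda=1$.

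(iv) By D(i),
$$E\|w-Ew\|_b^2=\sum_\nu\frac{1+\gamma_\nu^b}{(1+2\lambda\gamma_\nu)^2}\operatorname{Var}\xi(\phi_\nu)\gtrsim n^{-1}\sum_{\gamma_\nu\le1/\lambda}\gamma_\nu^b\int|\phi_\nu|^2\,dP_n .$$
In the last sum $|\phi_\nu|_1^2\le3$. So Lemma A1.2, with $g_n=g=I$, bounds the integrals below by a positive constant. By Lemma A1.3, for a small fixed $\kappa>0$ there are $\gtrsim\lambda^{-a}$ eigenvalues in $(\kappa/\lambda,1/\lambda]$. The claim follows. *Q.E.D.*

## A3. Two Examples

Both examples use regression on $(0,1)$ with $f=1$, standard normal errors, and
$$\rho=\tfrac12(y-t)^2,\qquad J(\theta)=\int(\theta'')^2,\qquad\theta_0(x)=x^2 .$$
Thus $m=2$ and $a=1/4$, and Assumption C holds for every $s>3/2$. The bias $u=\theta_\lambda-\theta_0$ satisfies
$$\int uv+2\lambda\int u''v''=-4\lambda\int v''\qquad\text{for all }v\in\Theta .$$

**Example 1.** This is the boundary effect found by Rice and Rosenblatt [12]. Let $h=\lambda^{1/4}$ and $v(x)=\chi(x/h)$, where $\chi$ is smooth, equals $x$ near $0$, and vanishes for $x\ge1/2$. Integration by parts gives
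$$\int u\,(v+2\lambda v'''')=4\lambda/h .$$
Since $\|v+2\lambda v''''\|_0\lesssim h^{1/2}$, we get $\|u\|_0^2\gtrsim\lambda^{5/4}$. So (2.4) fails at $b=0$ for every $p>5/4$.

**Example 2.** Let $3/2<b<7/4$ and $\sigma=4-2b\in(1/2,1)$. Take $\lfloor N^\sigma\rfloor$ observations at each of the points $(j-\frac12)/N$, $1\le j\le N$. Then $n\approx N^{1+\sigma}$ and $k_n=1/(2N)$, so $nk_n^2\to0$.

Fix $\lambda$, and let $v=u\cos(2\pi Nx)$. Then $|v|_{2-b}\lesssim\|v\|_{W_2^\sigma}\lesssim N^\sigma$, while
$$E\xi(v)=\int uv\,d(P_n-P)\to-\int u^2\ne0 .$$
In this model $T_\lambda=I$. So (2.2) gives
$$n\|E\bar\theta_{n\lambda}-\theta_\lambda\|_b^2\gtrsim N^{1-\sigma}\to\infty,$$
with a constant depending on $\lambda$. If $\lambda_n\to0$ slowly enough, all the hypotheses of [2, Theorem 2.2] hold and the upper bound in (2.10) fails.
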